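# A Short Convergence Proof for Optimal Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the convergence theorem of Chen, Lin and Peña for their optimal regularized dual averaging (ORDA) method. We obtain the pathwise bound and the bound in expectation with the original assumptions and constants. The proof rests on one observation: the error bound to be proved, added to a noise-free lower model of the objective, is the function that the dual averaging step minimizes. One induction with a trivial base case then covers convex, strongly convex, smooth and non-smooth loss. The uniformly-optimal rate of multi-stage ORDA follows from the single-stage rate by substitution.

## 1 Introduction

Regularized risk minimization leads to problems of the form

$$\min_{x\in\mathcal X}\{\phi(x):=f(x)+h(x)\}, \tag{1}$$

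where $\mathcal X\subseteq\mathbb R^n$ is convex, $h:\mathcal X\to\mathbb R$ is a convex regularizer, and $f(x)=\mathbb E_\xi F(x,\xi)$ is a convex loss accessed through samples of $\xi$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and let $x^*$ solve Eq.(1). The subgradients $f'(y)\in\partial f(y)$ are assumed to satisfy, for some $L,M,\widetilde\mu\ge0$,

$$\frac{\widetilde\mu}{2}\|x-y\|^2\le f(x)-f(y)-\langle f'(y),x-y\rangle\le\frac L2\|x-y\|^2+M\|x-y\|,\qquad\forall x,y\in\mathcal X. \tag{2}$$

Building on the work of Xiao [13], Chen, Lin and Peña [1] introduced ORDA for this problem. It attains the optimal rate whether or not $\widetilde\mu>0$, and its output comes from a proximal mapping, which favors sparsity. Their rates derive from one general bound, [1, Theorem 1].

We reprove that bound. Like most analyses of accelerated dual averaging, ours uses an estimate sequence in the sense of Nesterov [11]. We choose the sequence so that much of the usual work disappears:

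1. **The noise is not tracked separately.** The error terms of the theorem are built into the estimate function. There is no passage between noisy and exact models, no error recursion, and no regrouping of noise terms.
2. **No optimality conditions are used.** Each proximal mapping enters through a comparison of function values. We need no Bregman three-point lemma, no subgradient of $h$, and no conjugate function.
3. **There is one induction, with no special cases.** It starts from $V(x,x_0)\ge0$, and its step never refers to the new dual averaging point $z_{t+1}$.

We also show that the multi-stage theorem, [1, Theorem 2], needs no estimate beyond the single-stage rate. No external result is invoked in the proofs.

## 2 Preliminary and Notations

We keep the assumptions of [1]. The samples $\xi_0,\xi_1,\dots$ are i.i.d., and the stochastic subgradient $G$ satisfies

$$\mathbb E_\xi G(x,\xi)=f'(x),\qquad\mathbb E_\xi\|G(x,\xi)-f'(x)\|_*^2\le\sigma^2,\qquad\forall x\in\mathcal X. \tag{3}$$

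The Bregman divergence $V(x,y)=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$ satisfies

$$\tfrac12\|x-y\|^2\le V(x,y)\le\tfrac\tau2\|x-y\|^2,\qquad\forall x,y\in\mathcal X, \tag{4}$$

and we put $\mu=\widetilde\mu/\tau$. As in [1], the minima defining the iterates are taken to be attained.

A function $\psi$ is *$s$-strongly convex* on $\mathcal X$ if, whenever $x,z\in\mathcal X$, $\lambda\in(0,1)$ and $w=\lambda x+(1-\lambda)z$,

$$\psi(w)\le\lambda\psi(x)+(1-\lambda)\psi(z)-\tfrac s2\lambda(1-\lambda)\|x-z\|^2 .$$

Averaging the lower bounds in Eq.(2) and Eq.(4) over the pairs $(x,w)$ and $(z,w)$ shows that $f$ is $\widetilde\mu$-strongly convex and that $\omega$, hence each $V(\cdot,y)$, is $1$-strongly convex. If $z$ minimizes an $s$-strongly convex $\psi$ over $\mathcal X$, then

$$\psi(z)+\tfrac s2\|x-z\|^2\le\psi(x),\qquad\forall x\in\mathcal X. \tag{5}$$

To see this, use $\psi(z)\le\psi(w)$ in the definition, divide by $\lambda$, and let $\lambda\to0$.

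## 3 Optimal Regularized Dual Averaging Method

Algorithm 1 restates the method of [1].

---

**Algorithm 1** $\mathrm{ORDA}(x_0,N,\Gamma,c)$, with $x_0\in\mathcal X$, $\Gamma\ge L$, $c\ge0$

**Initialization:** $\theta_t=\frac2{t+2}$, $\ \nu_t=\frac2{t+1}$, $\ \gamma_t=c(t+1)^{3/2}+\tau\Gamma$, $\ z_0=x_0$.

**Iterate** for $t=0,1,\dots,N$:

1. $y_t=\dfrac{(1-\theta_t)(\mu+\theta_t^2\gamma_t)\,x_t+\theta_t\big((1-\theta_t)\mu+\theta_t^2\gamma_t\big)\,z_t}{\theta_t^2\gamma_t+(1-\theta_t^2)\mu}$

2. Draw $\xi_t$ and set $G_t=G(y_t,\xi_t)$.

3. $g_t=\theta_t\nu_t\sum_{i=0}^tG_i/\nu_i$

4. $z_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle g_t,x\rangle+h(x)+\theta_t\nu_t\sum_{i=0}^t\frac{\mu V(x,y_i)}{\nu_i}+\theta_t\nu_t\gamma_{t+1}V(x,x_0)\Big\}$

5. $x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle G_t,x\rangle+h(x)+\Big(\frac{\mu}{\tau\theta_t^2}+\frac{\gamma_t}\tau\Big)V(x,y_t)\Big\}$

**Output:** $x_{N+1}$

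---

Step 1 gives $y_0=x_0$, which we also take as its meaning in the degenerate case $\gamma_0=0$.

### 3.1 Convergence Rate

We first state the general bound and then specialize the parameters. Define

$$\Delta_t=G_t-f'(y_t),\qquad d_t=\frac{\mu}{\tau\theta_t^2}+\frac{\gamma_t}\tau-L,\qquad\widehat z_t=\frac{\theta_t\mu\,y_t+\big((1-\theta_t)\mu+\theta_t^2\gamma_t\big)z_t}{\mu+\theta_t^2\gamma_t}.$$

The error of one iteration and the accumulated error, as functions of a comparison point $x$, are

$$e_t(x)=\frac{(\|\Delta_t\|_*+M)^2}{2\theta_td_t}+\langle\Delta_t,x-\widehat z_t\rangle,\qquad B_t(x)=\gamma_tV(x,x_0)+\sum_{i=0}^{t-1}\frac{e_i(x)}{\nu_i}.$$

**Theorem 1** (Chen, Lin and Peña [1]) *Suppose that $c>0$ or $\widetilde\mu>0$, so that every $d_t$ is positive. For all $t\ge0$, all $x\in\mathcal X$ and every realization of the samples,*

$$\phi(x_{t+1})-\phi(x)\le\theta_t\nu_tB_{t+1}(x). \tag{6}$$

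*Moreover,*

$$\mathbb E\phi(x_{t+1})-\phi(x^*)\le\theta_t\nu_t\gamma_{t+1}V(x^*,x_0)+(\sigma^2+M^2)\,\theta_t\nu_t\sum_{i=0}^t\frac1{\theta_id_i\nu_i}. \tag{7}$$

Since $\theta_id_i=\frac\mu{\tau\theta_i}+\frac{\theta_i\gamma_i}\tau-\theta_iL$, Eq.(6) at $x=x^*$ and Eq.(7) are exactly the two assertions of [1, Theorem 1].

The proof is in Appendix A. Its starting point is to let $x$ vary. The function $e_t$ is affine with slope $\Delta_t$, so adding it to the exact linearization of $f$ changes the slope from $f'(y_t)$ to $G_t$. Step 4 therefore minimizes an exact lower model of $\phi$ plus the error bound itself.

The optimal rates follow by bounding the sum in Eq.(7); see Appendix B.

**Corollary 1** *Let $\widetilde\mu=0$, $\Gamma=L$ and $c=\frac{\sqrt\tau(\sigma+M)}{2\sqrt{V(x^*,x_0)}}\in(0,\infty)$. For $N\ge1$,*

$$\mathbb E\phi(x_{N+1})-\phi(x^*)\le\frac{4\tau LV(x^*,x_0)}{N^2}+\frac{6(\sigma+M)\sqrt{\tau V(x^*,x_0)}}{\sqrt N}.$$

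**Corollary 2** *Let $\widetilde\mu>0$, $c=0$ and $\Gamma\ge L$. For $N\ge0$,*

$$\mathbb E\phi(x_{N+1})-\phi(x^*)\le\frac{4\tau\Gamma V(x^*,x_0)}{(N+1)^2}+\frac{4\tau(\sigma^2+M^2)}{\mu(N+1)}.$$

These imply the two corollaries of [1], where the first has the constant $8$ in place of $6$ and the second is stated for $\Gamma=L$. Allowing any $\Gamma\ge L$ costs nothing, and it is all that the next section requires.

## 4 Multi-stage ORDA for Stochastic Strongly Convex Optimization

For $\widetilde\mu>0$, the authors of [1] restart ORDA on a schedule modeled on that of Ghadimi and Lan [7].

---

**Algorithm 2** Multi-stage ORDA

**Initialization:** $\widetilde x_0\in\mathcal X$ and $\mathcal V_0>0$ with $\mathcal V_0\ge\phi(\widetilde x_0)-\phi(x^*)$.

**Iterate** for $k=1,\dots,K$:

1. $N_k=\max\Big\{4\sqrt{\frac{\tau L}\mu},\ \frac{2^{k+9}\tau(\sigma^2+M^2)}{\mu\mathcal V_0}\Big\}$

2. $\Lambda_k=N_k^{3/2}\sqrt{\frac{2^{k-1}\mu(\sigma^2+M^2)}{\tau\mathcal V_0}}$

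3. $\widetilde x_k=\mathrm{ORDA}(\widetilde x_{k-1},N_k,L+\Lambda_k,0)$, using fresh samples.

**Output:** $\widetilde x_K$

---

A non-integer $N_k$ may be rounded either way in Step 3. We assume $N_k>0$, since otherwise $L=M=0$ and Eq.(2) forces $\mathcal X$ to be a single point.

**Theorem 2** (Chen, Lin and Peña [1]) *After $K=\log_2(\mathcal V_0/\epsilon)$ stages, $\mathbb E\phi(\widetilde x_K)-\phi(x^*)\le\epsilon$, and*

$$\sum_{k=1}^KN_k\le4\sqrt{\frac{\tau L}\mu}\,\log_2\frac{\mathcal V_0}\epsilon+\frac{1024\,\tau(\sigma^2+M^2)}{\mu\epsilon}.$$

The proof, in Appendix C, substitutes $N_k$ and $\Lambda_k$ into Corollary 2.

## 5 Related Works

The elementary steps of our proof are inherited. Estimate functions, and their comparison with a weighted objective value, are due to Nesterov [11]. Testing a proximal step at a convex combination goes back to the same paper and to Tseng [12]. The point $\widehat z_t$, its relation to $y_t$, and the absorption of noise and non-smoothness into spare curvature come from Ghadimi and Lan [6] and from [1]. The stage-by-stage halving in Appendix C follows [7, 1]. Stochastic estimate sequences were developed in [13, 3, 10, 9]. Our contribution is the choice of estimate function in Eq.(9) and the shorter argument it permits.

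The original proof of Theorem 1 is in a supplement to [1] that we did not have at hand. As we recall it, it uses the same elementary steps, together with a three-point inequality for sums of Bregman divergences, both an exact and a noisy model, and a recursion through $z_{t+1}$. Table 1 makes a checkable comparison with the closest later analyses. These treat related algorithms and do not state Theorem 1.

| Argument | Covers $h$ | Covers $\widetilde\mu>0$ | Separate estimate for first iterate | Optimality conditions | Treatment of noise |
|---|---|---|---|---|---|
| [4], Lemmas 3.1, 3.2 | YES | NO | YES | YES | two error sums, later combined |
| [2], Lemmas 3.2, 3.7, Proposition 3.3 | NO | NO | YES | YES | auxiliary noiseless iterate and conjugate smoothness |
| [5], Lemmas 2, 4 | YES | YES | YES | NO | exact gradients |
| **Appendix A** | YES | YES | NO | NO | part of the estimate function |

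Table 1: Ingredients of analyses of accelerated dual averaging. Entries describe only the listed statements, numbered as in the arXiv versions. Each paper treats further cases by additional arguments.

The closest in economy is the argument of Gasnikov and Nesterov [5], who also use Eq.(5) in place of optimality conditions. Appendix A handles noise and non-smoothness in about the space those lemmas need for exact gradients of a smooth loss. Kulunchakov and Mairal [9] give a generic analysis for smooth loss in the Euclidean norm. Joulani et al. [8] simplify acceleration in a different way, by combining regret bounds for optimistic online learning with iterate averaging. Their approach concerns averaged outputs rather than the proximal output of ORDA.

## 6 Conclusions and Future Works

The convergence theorem for ORDA reduces to one induction once its right-hand side is recognized as part of the function minimized in Step 4. The induction uses nothing about the distribution of $\Delta_t$. Of the parameters it uses only Eq.(8), the positivity of $d_t$, and that $\gamma_t$ is nonnegative and nondecreasing. It may therefore be useful for biased oracles or data-dependent step sizes, which we have not pursued.

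## Appendix

### A Proof of Theorem 1

The total weight $A_t=\sum_{i<t}1/\nu_i=t(t+1)/4$ satisfies

$$\theta_tA_{t+1}=1/\nu_t,\qquad(1-\theta_t)A_{t+1}=A_t,\qquad\theta_t^2A_{t+1}\le1. \tag{8}$$

Let $\ell_t(x)=f(y_t)+\langle f'(y_t),x-y_t\rangle+h(x)$, and define

$$\Psi_t(x)=B_t(x)+\sum_{i<t}\frac{\ell_i(x)+\mu V(x,y_i)}{\nu_i}. \tag{9}$$

Because $f'(y_i)+\Delta_i=G_i$, the objective of Step 4 is $\theta_t\nu_t\Psi_{t+1}$ up to an additive constant. Also $\Psi_0=\gamma_0V(\cdot,x_0)$. Hence for every $t\ge0$, the point $z_t$ minimizes the $(\gamma_t+\mu A_t)$-strongly convex function $\Psi_t$.

By Eq.(2) and Eq.(4), $\ell_i+\mu V(\cdot,y_i)\le\phi$, so $\Psi_t\le B_t+A_t\phi$. Eq.(6) therefore follows from the claim

$$A_t\phi(x_t)\le\Psi_t(x)\qquad\text{for all }t\ge0\text{ and }x\in\mathcal X. \tag{10}$$

**The induction.** For $t=0$ the claim reads $0\le\gamma_0V(x,x_0)$. Assume it for $t$, and drop the index $t$ from $\theta,\nu,\gamma,d,y,z,\widehat z,\Delta,\ell,e$.

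Up to an additive constant, the objective of Step 5 is

$$U(w)=\ell(w)+\langle\Delta,w-y\rangle+\frac{(\|\Delta\|_*+M)^2}{2d}+(L+d)V(w,y).$$

This function lies above $\phi$. Indeed, with $r=\|w-y\|$, Eq.(2) and Eq.(4) bound the difference below by a perfect square:

$$U(w)-\phi(w)\ge\frac d2r^2-(\|\Delta\|_*+M)\,r+\frac{(\|\Delta\|_*+M)^2}{2d}\ge0 .$$

Put $p=\theta\mu$ and $q=(1-\theta)\mu+\theta^2\gamma$, so that $\widehat z=\frac{py+qz}{p+q}$ and $p+q=\tau\theta^2(L+d)$. Step 1 reads $(p+q-\theta p)\,y=(1-\theta)(p+q)\,x_t+\theta qz$, that is, $y=(1-\theta)x_t+\theta\widehat z$.

Given $x\in\mathcal X$, the point $u=(1-\theta)x_t+\theta x\in\mathcal X$ thus satisfies $u-y=\theta(x-\widehat z)$, and

$$\begin{aligned}
\phi(x_{t+1})\le U(x_{t+1})\le U(u)&=\ell(u)+\theta e(x)+(L+d)V(u,y)\\
&\le(1-\theta)\phi(x_t)+\theta\big[\ell(x)+e(x)\big]+\tfrac{p+q}2\|x-\widehat z\|^2\\
&\le(1-\theta)\phi(x_t)+\theta\big[\ell(x)+e(x)+\mu V(x,y)\big]+\tfrac q2\|x-z\|^2 .
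\end{aligned}$$

The second line uses the convexity of $\ell$, the bound $\ell(x_t)\le\phi(x_t)$, and the upper bound in Eq.(4). The third uses the convexity of $\|x-\cdot\|^2$ and the lower bound in Eq.(4).

Multiply by $A_{t+1}$ and apply Eq.(8), which in particular gives $qA_{t+1}\le\gamma+\mu A_t$:

$$A_{t+1}\phi(x_{t+1})\le\Big\{A_t\phi(x_t)+\frac{\gamma+\mu A_t}2\|x-z\|^2\Big\}+\frac{\ell(x)+e(x)+\mu V(x,y)}\nu .$$

The induction hypothesis gives $A_t\phi(x_t)\le\Psi_t(z)$, so by Eq.(5) the expression in braces is at most $\Psi_t(x)$. The last term is at most $\Psi_{t+1}(x)-\Psi_t(x)$, because $\gamma_{t+1}\ge\gamma_t$. This proves Eq.(10), and hence Eq.(6).

**The expectation.** Fixing $\xi_0,\dots,\xi_{t-1}$ fixes $y_t$, $\widehat z_t$ and $B_t(x^*)$. By Eq.(3) and $(a+b)^2\le2a^2+2b^2$,

$$\mathbb E_{\xi_t}B_{t+1}(x^*)\le B_t(x^*)+(\gamma_{t+1}-\gamma_t)V(x^*,x_0)+\frac{\sigma^2+M^2}{\theta_td_t\nu_t}.$$

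Eq.(6) shows that $B_{t+1}(x^*)\ge0$, so we may integrate over the earlier samples even when $\mathcal X$ is unbounded. Summing over the iterations from $B_0(x^*)=\gamma_0V(x^*,x_0)$ and using Eq.(6) gives Eq.(7). ∎

### B Proofs of Corollaries 1 and 2

Write $V=V(x^*,x_0)$ and $S=\sigma^2+M^2$. We apply Eq.(7) at $t=N$, where $\theta_N\nu_N=\frac4{(N+1)(N+2)}$.

For Corollary 1, $d_i=c(i+1)^{3/2}/\tau$, so

$$\sum_{i=0}^N\frac1{\theta_id_i\nu_i}=\frac\tau{4c}\sum_{i=0}^N\frac{i+2}{\sqrt{i+1}}\le\frac{\tau(N+2)\sqrt{N+1}}{2c}.$$

Since $\frac{\sqrt{N+2}}{N+1}\le\frac1{\sqrt N}$, the right side of Eq.(7) is at most

$$\frac{4\tau LV}{N^2}+\frac{4cV+2\tau S/c}{\sqrt N}.$$

For the stated $c$, the inequality $S\le(\sigma+M)^2$ gives $4cV+2\tau S/c\le6(\sigma+M)\sqrt{\tau V}$.

For Corollary 2, $\gamma_i=\tau\Gamma$ and $d_i\ge\mu/(\tau\theta_i^2)$. Each of the $N+1$ summands in Eq.(7) is therefore at most $\tau\theta_i/(\mu\nu_i)\le\tau/\mu$, and the bound follows. ∎

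### C Proof of Theorem 2

Since $\phi$ is $\widetilde\mu$-strongly convex, Eq.(4) and Eq.(5) give $V(x^*,x)\le(\phi(x)-\phi(x^*))/\mu$ for all $x\in\mathcal X$.

Suppose that $\mathbb E\phi(\widetilde x_{k-1})-\phi(x^*)\le\delta:=2^{1-k}\mathcal V_0$, which holds for $k=1$. Put $\rho=\tau(\sigma^2+M^2)/(\mu\delta N_k)$. The definitions of $N_k$ and $\Lambda_k$ give

$$\frac{4\tau L}{\mu N_k^2}\le\frac14,\qquad\rho\le2^{-10},\qquad\frac{4\tau\Lambda_k}{\mu N_k^2}=4\sqrt\rho .$$

Apply Corollary 2 conditionally on $\widetilde x_{k-1}$, noting that either rounding $N$ of $N_k$ has $N+1\ge N_k$. Taking expectations,

$$\mathbb E\phi(\widetilde x_k)-\phi(x^*)\le\frac{4\tau(L+\Lambda_k)}{\mu N_k^2}\,\delta+4\rho\delta\le\Big(\frac14+\frac18+\frac1{256}\Big)\delta\le\frac\delta2 .$$

By induction, the expected error after $K$ stages is at most $2^{-K}\mathcal V_0=\epsilon$. For the count, bound the maximum defining $N_k$ by the sum of its two entries and use $\sum_{k=1}^K2^{k+9}\le2^{K+10}=1024\,\mathcal V_0/\epsilon$. ∎
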